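# THE RELATIVE ERROR NEEDED BY A FRANK-WOLFE METHOD WITH TRUST REGIONS TO MINIMIZE NONSMOOTH CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

In the extension of the Frank-Wolfe method due to C. Ilioi [6], each direction is found by minimizing the directional derivative over the feasible part of a neighbourhood $u_n+V$, with a relative error of at most $\varepsilon$. The error is admitted there because the subproblem is solved numerically. For functionals with kinks, however, exact solutions may lead to failure. We ask how much error has to be *allowed* in order that a suitable choice of the approximate solutions should minimize every Lipschitz convex functional with bounded level sets.

Failures with exact subproblems are known for the Frank-Wolfe method (Nesterov [13]), for its fully corrective form (Zhao and Gordon [19]), and for descent relative to a cube or a spectral ball (Karimireddy et al. [8], Parshakova et al. [14]). The usual remedies change the subproblem, by error feedback [8], [14], smoothing [18] or piecewise linear models [17]. For Euclidean balls of suitable radii, exact minimization of a subgradient converges (Richtárik, Gruntkowska and Li [15]). A useful effect of errors was observed on quadratic functions in [5]. As far as we know, the amount of error required by nonsmoothness has not been determined.

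We consider symmetric sets $V$ and deterministic procedures with finitely many evaluations per step. These may shrink $V$ and take convex combinations of earlier points, and they need not decrease the functional at each step. Our main result is that in finite dimension, for $0<\varepsilon<1$, a convergent procedure exists if and only if $\varepsilon\ge 1-1/\lambda(V)$, where $\lambda(V)$ is the largest projection constant of a hyperplane for the norm with unit ball $V$. For the cube of $R^d$ proposed in [6], this bound is $(d-2)/(2d-2)$. In a reflexive space, where we ask only that the best value found should tend to the minimum, the condition remains necessary and $\varepsilon=1/2$ always suffices. For the ball of $L^p(0,1)$ the condition is again sufficient. If $V$ may not be shrunk, no $\varepsilon<1$ suffices, even on a triangle.

**1. Hypotheses and formulation of the question.** Let $E$ be a real reflexive Banach space of dimension at least two. Let $V\subset E$ be a closed, bounded, convex, symmetric neighbourhood of $0$; we use the norm whose unit ball is $V$. A *problem* consists of a closed convex set $K$, a point $u_0\in K$, a number $L>0$ and a convex $L$-Lipschitz functional $J:E\to R$ with bounded level sets. The value

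(1) $$J^*=\min_{v\in K}J(v)$$

is attained at some point $u^*$. The directional derivative $J'_+(u,\cdot)$ is sublinear and $L$-Lipschitz.

Fix $0<\varepsilon<1$ and write $\beta=1-\varepsilon$, $M=1/\beta$. For $u\in K$ and $0<r\le1$, let $y$ solve

(2) $$J'_+(u,y-u)=\min_{v\in U(u,r)}J'_+(u,v-u),\qquad U(u,r)=K\cap(u+rV).$$

A point $z\in U(u,r)$ is *admissible* for $(u,r)$ if its relative error is at most $\varepsilon$, that is,

(3) $$J'_+(u,z-u)\le\beta J'_+(u,y-u).$$

An *$\varepsilon$-procedure* is a deterministic rule which, given $K,u_0,L$, chooses at step $n$ a radius $r_n\in(0,1]$, a point $z_n$ admissible for $(u_n,r_n)$, and a new iterate

(4) $$u_{n+1}\in\operatorname{conv}\{u_0,z_0,\dots,z_n\}.$$

As in Lan's model [10], this includes away steps and corrective steps. The procedure learns about $J$ only by *examining* points: at a point $q$ it receives $J(q)$ and the function $J'_+(q,\cdot)$. It examines every iterate, and may examine finitely many other *trial points* of $E$ at each step. Thus backtracking is allowed, but an exact line search is not supplied. Memory and arithmetic are unrestricted.

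We call a procedure

- *successful* if $\inf_nJ(u_n)=J^*$ for every problem;
- *convergent* if $\lim_nJ(u_n)=J^*$ for every problem;
- *simple* if always $u_{n+1}\in\{u_n,z_n\}$.

In [6] the radius is fixed and $K$ is intersected with $W(u_0)=\{v:J(v)\le J(u_0)\}$. The polytopes of Section 2 lie in $W(u_0)$, so this intersection does not affect them. The convergence theorem of [6] rests on a uniformity hypothesis, numbered (8) there. Applied at $v-th/2$ with step $t\to0$, that hypothesis gives $J'_+(v,h)=-J'_+(v,-h)$ in the interior of $W(u_0)$. It therefore excludes the kinks which concern us.

For $\varphi\in E^*$ and $w\in E$ put $(\varphi\otimes w)v=\varphi(v)w$. The projections onto $\ker\varphi$ are the operators $I-\varphi\otimes w$ with $\varphi(w)=1$. We define

(5) $$\lambda(V)=\sup_{\varphi\ne0}\ \inf_{\varphi(w)=1}\|I-\varphi\otimes w\|.$$

**2. Failure of the method.** A procedure which lands on a kink sees several subgradients at once. We first prevent this, by a resisting oracle in the manner of Nemirovski and Yudin [12].

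**Lemma 1.** *Let $g_1,\dots,g_m\in E^*$ satisfy $J_0=\max_i g_i\ge0$. Let $\eta>0$ and $L=\max_i\|g_i\|+\eta$. For every deterministic rule of examining points there is a convex $L$-Lipschitz functional $J$ with bounded level sets such that*

(6) $$J_0(v)\le J(v)\le J_0(v)+\eta(2+\|v\|),\qquad v\in E,$$

*and such that every examined point $q$ has an index $i$ with*

(7) $$g_i(q)\ge J_0(q)-\eta(2+\|q\|),\qquad |J'_+(q,h)-g_i(h)|\le\eta\|h\|\quad(h\in E).$$

*Proof.* Every reflexive space has an equivalent strictly convex norm [11]. Choose one with $|v|\le\|v\|$ and put $\psi_0(v)=\eta\sqrt{1+|v|^2}$. By a *piece* we mean a functional $g_i+\psi$ with $\psi$ strictly convex and $\eta$-Lipschitz.

We maintain a finite family of pieces, initially the $g_i+\psi_0$, and a finite family of closed balls, initially empty. On each ball, one piece will be strictly greater than all the others.

Let $q_k$, $k\ge1$, be the next point proposed. Suppose that it lies in none of the balls. Take a piece $g_i+\psi$ which is maximal at $q_k$, and a continuous affine minorant $a$ of $\psi$ with $a(q_k)=\psi(q_k)$. The functional $\psi-a$ vanishes only at $q_k$ and is weakly lower semicontinuous, while the union of the balls is weakly compact. Hence there is $\tau_k\in(0,2^{-k}\eta]$ with $\psi-a>2\tau_k$ on this union. Add the piece
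$$g_i+\tfrac12(\psi+a)+\tau_k .$$
It is smaller than $g_i+\psi$ on the balls and greater than every old piece at $q_k$. If $q_k$ lies in one of the balls, add no piece.

In both cases one piece is now strictly the largest at $q_k$, hence on a closed ball of positive radius centred at $q_k$. Add this ball and answer according to that piece.

Let $J$ be the supremum of all the pieces ever introduced. The maximum on a ball never changes after the ball is added, so all the answers are those of $J$. Since $J\ge J_0+\psi_0$, the level sets are bounded. Every $\psi$ used satisfies $\psi\le\psi_0+\sum\tau_k\le\psi_0+\eta$, which gives (6). Near an examined point $J$ coincides with one piece, which gives (7).

The next theorem explains why the radius must be allowed to vary. It extends the negative results of [13], [19] to every relative error.

**Theorem 1.** *Whatever $\varepsilon\in(0,1)$ may be, each $\varepsilon$-procedure with $r_n\equiv1$ has $\inf_nJ(u_n)>J^*$ for some problem in which $K\subset W(u_0)$ is a triangle.*

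*Proof.* Let $K$ have vertices $0,v^+,v^-$ and diameter at most $1$, so that $U(u,1)=K$. Choose $\xi,\zeta\in E^*$ with $\xi(v^\pm)=\pm1$ and $\zeta(v^\pm)=1$. Then $|\xi|\le\zeta\le1$ on $K$. Take an integer $m\ge8/\beta$ and put $\eta=\beta/(20m)$. We apply Lemma 1 to the functionals $2^k\gamma_k^\pm$, where
$$\gamma_k^\pm=\pm\xi-\frac{k-1}{m}\,\zeta,\qquad k=0,\dots,m .$$
The values $k=1$ and $k=0$ give $J_0\ge0$ and $J_0\ge\zeta/m$. The rule first examines $v^+$ and $v^-$, takes as $u_0$ one with the larger value, and then runs the procedure. As $J(u_0)\ge1/m>2\eta\ge J(0)$, we have $K\subset W(u_0)$.

Let $u$ be an iterate. By symmetry we may suppose that its functional in (7) is $2^k\gamma$, with $\gamma=\gamma_k^+$. If $k<m$, comparison with $2^{k+1}\gamma_{k+1}^+$ in (7) yields $\gamma(u)\le2/m+3\eta$. If $k=m$, then $\gamma(u)\le1/m$ directly. Also $\gamma(v^-)\le-1+1/m$.

For an admissible $z$ we have $J'_+(u,z-u)\le\beta J'_+(u,v^--u)$. By (7),
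$$\gamma(z)\le\varepsilon\gamma(u)+\beta\gamma(v^-)+2\eta\le-\beta+2/m+5\eta\le-\beta/2 .$$
Since $\gamma\ge-2\zeta$ on $K$, it follows that $\zeta(z)\ge\beta/4$. By (4) the same holds for all iterates. Hence $J(u_n)\ge\beta/(4m)=5\eta$, whereas $J^*\le2\eta$.

We turn to variable radii. For $\varphi\in E^*$, $\varphi\neq0$, put
$$\omega(g)=\max\{g(v):v\in V,\ \varphi(v)\ge0\},\qquad G=\{g\in E^*:\omega(g)<\beta\|g\|\}.$$
If $g\in G$, every $h\in V$ with $g(h)\le-\beta\|g\|$ satisfies $\varphi(h)>0$.

**Lemma 2.** *If every projection onto $\ker\varphi$ has norm greater than $M$, then $\varphi\in\operatorname{conv}G$.*

*Proof.* The set $G$ is open, invariant under multiplication by positive numbers, and contains $-\varphi$. Suppose $\varphi\notin\operatorname{conv}G$. By separation and reflexivity there is $w\in E$ with $g(w)<0$ for all $g\in G$. In particular $\varphi(w)>0$, and we may take $\varphi(w)=1$. Let $P=I-\varphi\otimes w$.

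Take $f\in E^*$ with $\|f\|\le1$ and put $g=f\circ P$. Since $g(w)=0$, neither $g$ nor $-g$ belongs to $G$. Thus there are $v_1,v_2\in V$ with $\varphi(v_1)\ge0\ge\varphi(v_2)$ and $g(v_j)\ge\beta\|g\|$. Some convex combination $v$ of these points lies in $\ker\varphi$, and
$$\beta\|g\|\le g(v)=f(v)\le1 .$$
Therefore $\|P\|\le M$, a contradiction.

**Theorem 2.** *If $\varepsilon<1-1/\lambda(V)$, each $\varepsilon$-procedure has $\inf_nJ(u_n)>J^*$ for some problem in which $K\subset W(u_0)$ is a polytope.*

*Proof.* As $\lambda(V)>M$, Lemma 2 applies to some $\varphi$ of norm $1$. Choose $g_1,\dots,g_m\in G$, among them $-\varphi$, whose convex hull contains $\varphi$. Then $J_0=\max_ig_i\ge|\varphi|$. Choose $h_i\in V$ with $g_i(h_i)=-\|g_i\|$; necessarily $0<\varphi(h_i)\le1$. Take $0<\eta\le1/4$ so small that

(8) $$\omega(g_i)+\eta<\beta(\|g_i\|-\eta),\qquad i=1,\dots,m.$$

Let $K$ be the convex hull of $0$ and the points $3h_i/\varphi(h_i)$. It is the part of the convex cone generated by the $h_i$ on which $\varphi\le3$. Apply Lemma 1 to the rule which examines the points $3h_i/\varphi(h_i)$, takes as $u_0$ one with the largest value, and then runs the procedure. We have $J(u_0)\ge3$ and $J^*\le J(0)\le1/2$, so $K\subset W(u_0)$.

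Let $u$ be an iterate, $i$ its index in (7), and $z$ admissible for $(u,r)$. If $\varphi(u)>2$, then $\varphi(z)>1$. If $\varphi(u)\le2$, then $u+rh_i\in U(u,r)$, and so
$$J'_+(u,z-u)\le-\beta r(\|g_i\|-\eta).$$
Were $\varphi(z)\le\varphi(u)$, we should also have $J'_+(u,z-u)\ge-r(\omega(g_i)+\eta)$, contrary to (8). Hence $\varphi(z)>\varphi(u)$ in this case.

By induction and (4), $\varphi(z_n)\ge1$ and $\varphi(u_n)\ge1$ for all $n$. Thus $J(u_n)\ge1>J^*$.

The same argument works for $K=E$ and any $u_0$ with $\varphi(u_0)\ge1$. It then also covers steps $u_{n+1}=u_n+t_n(z_n-u_n)$ with arbitrary $t_n\ge0$.

**3. Convergence above the critical error.** We shall spend the allowed error on moving towards an auxiliary point. Let $u$ be the current iterate, $p\in K$ and $\delta>0$. A *pursuit of $p$ with accuracy $\delta$* is a finite succession of steps, without trial points, whose last iterate $v$ satisfies

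(9) $$J'_+(v,p-v)\ge-\delta ,$$

and all of whose iterates lie within $c\|p-u\|$ of $p$. The constant $c\ge1$ must not depend on $u,p,\delta$ or the problem. Since the step $u_{n+1}=u_n$ is always allowed, we may suppose that a pursuit has at least one step.

The point $v$ need not be close to $p$. Nevertheless, (9) implies that $J(v)\le J(p)+\delta$, and that some $g\in\partial J(v)$ satisfies $g(p-v)\ge-\delta$. This is enough to run Kelley's cutting-plane method [9], or the projected subgradient method, on the auxiliary points.

**Lemma 3.** *If there is a rule which carries out every pursuit, there is a successful procedure consisting of successive pursuits. If $\dim E<\infty$, there is a convergent one.*

*Proof.* The convex $L$-Lipschitz functionals $\ell_n(v)=J(u_n)+J'_+(u_n,v-u_n)$ are minorants of $J$. At stage $k=1,2,\dots$, let $\ell^{(k)}$ be the maximum of those already known. For $j=1,\dots,k$ choose a minimum point $p_{kj}$ of $\ell^{(k)}$ on $K\cap(u_0+jV)$. Let $Q_k$ be the convex hull of all the points so chosen up to this stage. Pursue, with accuracy $1/k$, each point of a finite $1/k$-net of $Q_k$.

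Put $\mu=\inf_nJ(u_n)$ and $\ell=\sup_n\ell_n$. By (9), $\ell\ge\mu-1/k$ on the $k$-th net. As $\ell$ is Lipschitz, $\ell\ge\mu$ on the closed convex set $Q=\overline{\bigcup_kQ_k}$. Fix $j\ge\|u^*-u_0\|$. Then $\ell^{(k)}(p_{kj})\le J^*$ for $k\ge j$. A weak accumulation point $\bar p$ of $(p_{kj})_k$ belongs to $Q$ and satisfies $\ell_n(\bar p)\le J^*$ for every $n$. Hence $\mu\le\ell(\bar p)\le J^*$.

Now let $\dim E<\infty$. Choose a Euclidean norm $|\cdot|\ge\|\cdot\|$ and identify subgradients with vectors; they satisfy $|g|\le L$. A *round* with parameters $\rho,N$ starts from an iterate $b$. Put
$$B=\{w\in K:|w-b|\le\rho\},\qquad\delta=\rho/\sqrt N,\qquad p_1=b .$$
For $i=1,\dots,N$, pursue $p_i$ with accuracy $\delta$. This gives an iterate $v_i$ and $g_i\in\partial J(v_i)$ with $g_i(p_i-v_i)\ge-\delta$. Let $p_{i+1}$ be the Euclidean projection of $p_i-\delta g_i$ onto $B$. Finally pursue, with the same accuracy, a point $v_i$ of least value, arriving at $b'$.

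For $w\in B$,
$$J(v_i)-J(w)\le g_i(p_i-w)+\delta\le\frac{|p_i-w|^2-|p_{i+1}-w|^2}{2\delta}+\frac{\delta L^2}{2}+\delta .$$
Averaging over $i$ and using $J(b')\le\min_iJ(v_i)+\delta$, we obtain

(10) $$J(b')\le\min_BJ+\frac{(5+L^2)\rho}{2\sqrt N}.$$

If a pursuit starts within a distance $R$ of $b$ and its target lies within $R$ of $b$, its iterates stay within $3cR$ of $b$. Hence all iterates of the round lie within $(3c)^{N+1}\rho$ of $b$.

Perform successive rounds with $\rho_j=1/j$ and $N_j=\lceil\sqrt{\log(j+1)}\rceil$. Let $b_j$ be their starting points and $\Delta_j=J(b_j)-J^*$. Since $(3c)^{N_j+1}\rho_j\to0$, it suffices to prove that $\Delta_j\to0$. By (10), $\Delta_{j+1}\le\Delta_j+o(\rho_j)$.

Fix $\gamma>0$, and choose $R$ such that $J(w)\le J^*+\gamma$ implies $|w-u^*|\le R$. If $\Delta_j\ge\gamma$, the Lipschitz condition and convexity give
$$\gamma/L\le|b_j-u^*|\le R\Delta_j/\gamma .$$
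For large $j$, moving a distance $\rho_j$ from $b_j$ towards $u^*$ then lowers $J$ by at least $\gamma\rho_j/R$, and (10) yields $\Delta_{j+1}\le\Delta_j-\gamma\rho_j/(2R)$. As $\sum\rho_j=\infty$, the two recurrences imply $\limsup_j\Delta_j\le\gamma$. This proves the lemma.

It remains to construct pursuits. Suppose that (9) fails at the iterate $u$. Then $\|p-u\|>\delta/L$. For $0<r\le\min\{1,\|p-u\|\}$ and $y$ given by (2), write
$$e=\frac{p-u}{\|p-u\|},\qquad h=\frac{y-u}{r},\qquad\sigma=\frac{J'_+(u,e)}{J'_+(u,h)} .$$
Since $u+re\in U(u,r)$, we have $-L\le J'_+(u,h)\le J'_+(u,e)<-\delta/\|p-u\|$. Therefore

(11) $$\frac{\delta}{L\|p-u\|}\le\sigma\le1 .$$

**Lemma 4.** *Suppose that (9) fails at $u$, that $\|p-u\|\le D$, and that $0<r\le\min\{1,\varepsilon\delta/(2L)\}$. Let $\varphi(e)=1$ and $\|I-\varphi\otimes e\|\le M$. Then some $z$ admissible for $(u,r)$ satisfies*

(12) $$\varphi(z-u)\ge\theta r,\qquad\text{where }\ \theta=\frac{\varepsilon\beta\delta}{3LD}.$$

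*Proof.* We have $\|\varphi\|=\|\varphi\otimes e\|\le1+M$. Put
$$t=\max\{0,-\varphi(h)\},\quad s=t+\sigma(M-1),\quad a=\frac{\beta}{1+\sigma s},\quad z=u+ra(h+se).$$
Then $0\le s\le2M$, $\ \beta/(3M)\le a\le\beta$ and $as\le2$.

The vector $h+te$ is either $h$ or $(I-\varphi\otimes e)h$. Its norm is at most $M$ and at most $1+t$, hence at most $(1-\sigma)M+\sigma(1+t)$. Consequently
$$\|h+se\|\le M+\sigma t\le M(1+\sigma s)=1/a,$$
so that $\|z-u\|\le r$. Next,
$$z=u+a(y-u)+\frac{ras}{\|p-u\|}(p-u).$$
The two coefficients are nonnegative and at most $\beta$ and $\varepsilon$ respectively, so $z\in K$. By sublinearity,
$$J'_+(u,z-u)\le ra(1+\sigma s)J'_+(u,h)=\beta J'_+(u,y-u).$$
Thus $z$ is admissible. Finally, using $(M-1)/M=\varepsilon$ and (11),
$$\varphi(z-u)=ra(\varphi(h)+s)\ge ra\sigma(M-1)\ge r\sigma\beta\varepsilon/3\ge\theta r .$$

The following lemma gives a substitute for the nearest point of a convex set. It combines the usual trace duality for minimal projections with the fixed point argument for variational inequalities (see Browder [3]).

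**Lemma 5.** *Let $\dim E<\infty$ and $\lambda(V)\le M$. Let $C$ be nonempty, compact and convex, and $p\notin C$. There are $v\in C$ and $\varphi\in E^*$ such that, with $e=(p-v)/\|p-v\|$,*
$$\varphi(e)=1,\qquad\|I-\varphi\otimes e\|\le M,\qquad\varphi(v)=\max_C\varphi .$$

*Proof.* For a unit vector $e$, let $\Phi(e)$ be the set of all $\varphi$ satisfying the first two conditions. We show that it is not empty.

Let $\mu$ be the least norm of an operator in the affine set $\{I-\varphi\otimes e:\varphi(e)=1\}$. By the Hahn-Banach theorem, some linear functional of norm one on the space of operators equals $\mu$ on this whole set. Write it as $S\mapsto\operatorname{tr}(TS)$, and put $\kappa=\operatorname{tr}T-\mu$. Then $\varphi(Te)=\kappa$ whenever $\varphi(e)=1$, which means that $Te=\kappa e$.

Hence $\kappa$ is also an eigenvalue of the adjoint: $\varphi_0\circ T=\kappa\varphi_0$ for some $\varphi_0\ne0$. If $\varphi_0(w)=1$, then
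$$\|I-\varphi_0\otimes w\|\ge\operatorname{tr}T-\varphi_0(Tw)=\mu .$$
So $\mu\le\lambda(V)\le M$, and $\Phi(e)\ne\emptyset$.

On the product of $C$ and the closed ball of radius $1+M$ in $E^*$, consider the mapping
$$(v,\varphi)\mapsto\{w\in C:\varphi(w)=\max_C\varphi\}\times\Phi\big((p-v)/\|p-v\|\big).$$
Its graph is closed and its values are nonempty and convex. By Kakutani's fixed point theorem it has a fixed point, which is the required pair.

We can now prove the main result. The pursuit in its proof is modelled on Blackwell's approachability strategy [1].

**Theorem 3.** *Let $\dim E<\infty$ and $0<\varepsilon<1$. The following assertions are equivalent:*

*(i) there is a successful $\varepsilon$-procedure;*

*(ii) there is a convergent $\varepsilon$-procedure which uses no trial points;*

*(iii) $\varepsilon\ge1-1/\lambda(V)$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2. Assume (iii), that is, $\lambda(V)\le M$. By Lemma 3 it suffices to construct a pursuit of $p$ from the current iterate $u$.

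Put $D=(1+M)\|p-u\|$, $r=\min\{1,\varepsilon\delta/(2L)\}$ and $C_0=\{u\}$. We build increasing polytopes $C_k$, all of whose points are permitted as iterates by (4). If $p\in C_k$, pass to $p$, where (9) holds. Otherwise pass to the point $v_k\in C_k$ given by Lemma 5, with its functional $\varphi_k$; for $k=0$ this is the current iterate. Since $u\in C_k$,
$$\|p-v_k\|=\varphi_k(p-v_k)\le\varphi_k(p-u)\le D .$$
If (9) holds at $v_k$, stop. If not, choose an admissible point $z^k$ by Lemma 4 and put $C_{k+1}=\operatorname{conv}(C_k\cup\{z^k\})$.

By (12), $\varphi_k(z^k)\ge\max_{C_k}\varphi_k+\theta r$. The distance from $z^k$ to $C_k$, and hence to every earlier $z^j$, is at least $\theta r/(1+M)$. All the $z^k$ lie within $D+1$ of $p$, so there are only finitely many of them. We have obtained a pursuit with $c=1+M$.

In the next two cases, neither finite dimension nor convex combinations of earlier points are needed.

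**Theorem 4.** *Let $E$ be reflexive, and suppose that one of the following holds:*

*(a) $\varepsilon\ge1/2$;*

*(b) $E$ has an equivalent uniformly smooth norm $\nu$ such that, in the operator norm defined by $V$,*

(13) $$\Big\|I-\frac{\nu'(x)}{\nu(x)}\otimes x\Big\|\le M\qquad(x\ne0).$$

*Then there is a simple $\varepsilon$-procedure without trial points which is successful, and convergent if $\dim E<\infty$.*

*Proof.* In both cases we pass from $u$ to an admissible point $z$ as long as (9) fails. We show that this is a pursuit, and then apply Lemma 3.

(a) Take $r=\min\{1,\|p-u\|\}$ and
$$z=\frac{1-\sigma}{2}\,y+\frac{1+\sigma}{2}\,(u+re)\in U(u,r).$$
Then $J'_+(u,z-u)\le\frac12(1+\sigma^2)J'_+(u,y-u)$, so $z$ is admissible. The triangle inequality gives $\|p-z\|\le\|p-u\|-\sigma r$. If $D$ is the initial distance to $p$, then $\sigma r\ge\delta/(L\max\{1,D\})$ by (11). Thus the process ends, with $c=1$.

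(b) Rescale $\nu$ so that $\|\cdot\|\le\nu\le c\|\cdot\|$. Let $D$ be $c$ times the initial distance to $p$, and define $\theta$ by (12). By uniform smoothness there is a positive $r\le\min\{1,\varepsilon\delta/(2L)\}$ such that
$$\nu(x-w)\le\nu(x)-\nu'(x)w+\theta r/2\qquad\text{whenever }\|x\|\ge\delta/L,\ \|w\|\le r .$$
With $x=p-u$, apply Lemma 4 to $\varphi=\nu'(x)/\nu(e)$, as (13) permits. Since $\nu(e)\ge1$, we get
$$\nu(p-z)\le\nu(p-u)-\theta r/2 .$$
Hence the iterates remain within $D$ of $p$, and the process ends.

In case (a) one also obtains the usual order of the subgradient method. Let $\dim E<\infty$, let $K$ have Euclidean diameter $\rho<\infty$, and perform one round. Each change from $p_i$ to $p_{i+1}$ increases the distance to the target by at most $L\delta$, and the last change of target increases it by at most $\rho$. Each step from $u$ to $z$ decreases it by at least $\delta/(L\max\{1,\rho\})$. The round therefore has $O(N)$ steps, and by (10) it ends with an error $O(N^{-1/2})$.

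When $K=E$, the results of this section do not require a variable radius, provided shortened steps are allowed. Indeed, if $z$ is admissible for $(u,r)$, then $u+(z-u)/r$ is admissible for $(u,1)$, and $z$ lies between $u$ and this point.

**4. Applications.** Let $\dim E=d$. Bohnenblust [2] proved that every hyperplane is the range of a projection of norm at most $2-2/d$. By Theorem 3, a positive error $\varepsilon\ge(d-2)/(2d-2)$ therefore suffices for every symmetric $V$.

For $d\ge3$, every hyperplane is the range of a projection of norm one exactly when the norm is Euclidean (the Blaschke-Kakutani theorem, in the form given by James [7]). Thus arbitrarily small errors suffice exactly when $d=2$ or $V$ is an ellipsoid.

The cube, which makes the subproblem in [6] a linear program, turns out to be a worst case. The projection constants in the next theorem are known. What we have to verify is that they also serve as bounds in (13).

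**Theorem 5.** *Let $0<\varepsilon<1$.*

*(a) Let $V$ be the unit ball of $\ell_\infty^d$ or $\ell_1^d$, $d\ge3$. If $\varepsilon\ge(d-2)/(2d-2)$, there is a simple convergent $\varepsilon$-procedure. Otherwise no $\varepsilon$-procedure is successful.*

*(b) Let $V$ be the unit ball of $L^p(0,1)$, $1<p<\infty$, and let*

(14) $$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$

*If $\varepsilon\ge1-1/C_p$, there is a simple successful $\varepsilon$-procedure. Otherwise no $\varepsilon$-procedure is successful.*

*Proof.* By Theorems 2 and 4, it suffices to bound $\lambda(V)$ from below, and the left side of (13) from above, by $2-2/d$ in case (a) and by $C_p$ in case (b).

(a) Let $\varphi(v)=\sum_jv_j$ and $P=I-\varphi\otimes w$, where $\sum_jw_j=1$. In $\ell_\infty^d$, choose $i$ with $w_i\ge1/d$, and let $v_i=1$ and $v_j=-1$ for $j\ne i$. Then
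$$(Pv)_i=1+(d-2)w_i\ge2-2/d .$$
In $\ell_1^d$, choose $i$ with $w_i\le1/d$. The image under $P$ of the $i$-th basis vector has norm at least $2(1-w_i)\ge2-2/d$. In both cases $\lambda(V)\ge2-2/d$.

For the cube, take for $\nu$ the norm of $\ell_s^d$ with $s=d/2>1$. Let $\nu(x)=1$. The sum of the absolute values in the $i$-th row of the operator in (13) is
$$1-2|x_i|^s+\sum_{j=1}^d|x_i||x_j|^{s-1}\le1-2|x_i|^s+\frac ds|x_i|^s+1-\frac1s=2-\frac2d ,$$
by Young's inequality. For $\ell_1^d$, take for $\nu$ the norm dual to that of $\ell_s^d$. The operators in (13) are then the transposes of those just estimated.

(b) Franchetti [4] proved that the centring operator $v\mapsto v-\int_0^1v$ has norm $C_p$ on $L^p(0,1)$; see also [16]. Conjugating any projection onto the functions of mean zero by the translations modulo $1$, and averaging, gives this operator. Hence $\lambda(V)\ge C_p$.

Take $\nu=\|\cdot\|_p$. Let $\|x\|_p=1$ and $S=\{x\ne0\}$. The mapping $v\mapsto v/x$ is an isometry of $L^p(S)$ onto the $L^p$ space of the probability measure $|x|^p\,dt$. It turns the operator in (13) into the centring operator of that measure, whose norm is at most $C_p$, because every distribution on the line is realized on $(0,1)$. On functions supported outside $S$, the operator in (13) is the identity. Its norm is therefore at most $C_p$, which completes the proof.

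For example, with the cube of $R^3$, the bound $\varepsilon=1/4$ permits convergence, while every procedure obeying a stricter bound fails on some problem.

Finally, let $V$ be the spectral unit ball of the $d\times d'$ matrices, $3\le d\le d'$, which underlies the methods studied in [14]. The lower estimate for the cube applies unchanged, with $\varphi$ the sum of the diagonal entries and with diagonal test matrices. The least error permitting convergence thus lies between $(d-2)/(2d-2)$ and $1/2$.

We have not decided whether $\varepsilon\ge1-1/\lambda(V)$ guarantees a successful procedure in every reflexive space, nor whether the procedure of Theorem 3 can always be made simple. No efficiency is claimed for that procedure.

## REFERENCES

1. Blackwell D. — *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6, 1956, 1–8.
2. Bohnenblust F. — *Convex regions and projections in Minkowski spaces*, Ann. of Math., 39, 1938, 301–308.
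3. Browder F. E. — *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., 177, 1968, 283–301.
4. Franchetti C. — *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7), 4, 1990, 803–821.
5. Gonon A., Muşat A.-A., Boumal N. — *Insights on Muon from simple quadratics*, arXiv:2602.11948, 2026.
6. Ilioi C. — *Constrained minimization of nonsmooth functionals by an extension of the Frank-Wolfe method*, An. şt. Univ. „Al. I. Cuza" Iaşi, Tom XXV, s. I a, f. 2, 1979.
7. James R. C. — *Inner products in normed linear spaces*, Bull. Amer. Math. Soc., 53, 1947, 559–564.
8. Karimireddy S. P., Rebjock Q., Stich S. U., Jaggi M. — *Error feedback fixes SignSGD and other gradient compression schemes*, Proc. 36th Int. Conf. on Machine Learning, 2019.
9. Kelley J. E. — *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8, 1960, 703–712.
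10. Lan G. — *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550, 2013.
11. Lindenstrauss J. — *On nonseparable reflexive Banach spaces*, Bull. Amer. Math. Soc., 72, 1966, 967–970.
12. Nemirovski A. S., Yudin D. B. — *Problem complexity and method efficiency in optimization*, Wiley, 1983.
13. Nesterov Yu. — *Complexity bounds for primal-dual methods minimizing the model of objective function*, Math. Programming, 171, 2018, 311–330.
14. Parshakova T., Khaled A., Crawshaw M., Garrigos G., Gower R. M. — *Muon does not converge on convex Lipschitz functions*, arXiv:2605.08980, 2026.
15. Richtárik P., Gruntkowska K., Li H. — *Broximal gradient descent: a projection-free sister of projected gradient descent*, arXiv:2605.08850, 2026.
16. Shargorodsky E., Sharia T. — *Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces*, arXiv:2008.06925, 2020.
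17. Tadinada S. H., Pokutta S., Walther A. — *Abs-smooth Frank-Wolfe method: primal-dual analysis, heavy ball momentum, and inexact oracles*, arXiv:2605.19828, 2026.
18. Thekumparampil K. K., Jain P., Netrapalli P., Oh S. — *Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method*, arXiv:2010.01848, 2020.
19. Zhao H., Gordon G. — *Frank-Wolfe optimization for symmetric-NMF under simplicial constraint*, arXiv:1706.06348, 2017.
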